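\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\dl}{d_{\rm lab}}
\newcommand{\da}{d_{\rm an}}

\title{Deadlock Exponents of Continuous Ordering-Flexible Target Convoying\\ and Gaps Between Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how rare deadlock can be made when $N\ge n+1$ single-integrator robots in $\R^n$, $n\ge2$, must bring a moving target into the interior of their convex hull without collisions. We consider all control laws whose trajectories depend continuously on the initial state. The deadlock set of a law consists of the initial states near which lasting enclosure is not reached in bounded time. Suppose that the robots are faster than the target, know its velocity, and sense the whole configuration in a common frame. For labeled robots, the largest possible codimension of the deadlock set is $(n-1)(N-n)$, against $n-1$ for a prescribed formation. For anonymous robots it is $N-2$ in the plane. In each fixed dimension $n\ge3$, and for all $N$ outside an explicit set of density zero, it is exactly
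\[
N-n+(n-2)\max\{1,N-q\},
\]
where $q$ is the largest prime power not exceeding $N$. Two-sided bounds cover the remaining $N$. The anonymous optimum is always attained by a smooth memoryless feedback, and the upper bounds need no assumption on sensing or speed. Finally, for $n\ge3$ we give a closed-form anonymous law of codimension at least $N-n$, which is optimal in 3D for all $N\le14$.
\end{abstract}

\section{Introduction}

Escorting a vehicle, a vessel or an aircraft with a team of robots requires the team to hold the target inside its convex hull. This task is known as \emph{target convoying}, fencing or surrounding. A basic measure of a convoying protocol is the size of the set of initial positions from which it gets stuck.

The \emph{ordering-fixed} approach assigns each robot its place around the target in advance; see, e.g., \cite{CRC}. It inherits the obstructions to global stabilization. A continuous collision-free feedback cannot stabilize a given formation from every initial state \cite[Proposition~5]{PF}, and navigation functions must have saddles \cite{KR}. Such obstructions have been quantified by the number of local rules of a motion planner \cite{Farber} and by the topology of the exceptional set of a feedback \cite{Bar}. Necessary conditions for stabilizing general sets are given in \cite{KK}.

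The \emph{ordering-flexible} approach prescribes neither the places nor their order, and lets identical robots find them by interaction \cite{Chen,Kou}. Hu, Zhou, Wei, Wang and Lv \cite{Hu} posed this problem in $\R^n$, proposed a long-term task execution (LTTE) algorithm for it, and gave the mitigation of deadlock as a principal reason for flexibility. Their formal convoying objective, however, is convergence of the centroid to the target, which a flat team can meet without enclosing anything. Other guarantees restrict the initial state, for example to radially separated robots \cite{FSO} or to a team that already encloses the target \cite{Patra}. To our knowledge, it has not been determined how much deadlock flexibility can remove, or what is lost when the robots carry no labels.

We answer these questions in terms of the \emph{deadlock exponent}, the largest codimension that a continuous collision-free law can give to its deadlock set. Throughout, $n\ge2$ and $N\ge n+1$. Our constructions assume a slower target of known velocity and full sensing in a common frame. The impossibility statements do not. There are three contributions.
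\begin{enumerate}
\item For labeled robots the exponent is exactly $(n-1)(N-n)$. Flexibility therefore never removes deadlock from a continuous law, but it raises the exponent from the ordering-fixed value $n-1$ to one that grows linearly with the team.
\item For anonymous robots the exponent is $N-n+(n-2)\max\{1,N-q\}$, where $q$ is the largest prime power not exceeding $N$. This holds for all $N$ if $n=2$, and outside an explicit set of density zero if $n\ge3$. A smooth memoryless feedback attains the exponent for every $N$.
\item For $n\ge3$ we give a closed-form anonymous law with codimension at least $N-n$. We also show that, in 3D, anonymous convoying from every initial state takes exactly three continuous modes when $N\ge10$ is a prime power, and exactly two for almost all $N$.
\end{enumerate}

Prime powers are known to govern equivariant maps out of configuration spaces, through work of Vassiliev \cite{Vas} and of Blagojevi\'c and Ziegler \cite{BZ}, whose theorem we use. See \cite{AKS,Genus} for later developments, and \cite{CH} for the role of binary digits in Stiefel--Whitney obstructions. We borrow the reduction to Sylow subgroups from \"Ozaydin \cite{Oz}, and the use of kernel lines and stable obstructions from \cite{HH,KW}. The new step is to turn collision-free convoying into a problem about frames that stay nondegenerate when a few robots are tied together. This is what brings in the distance from $N$ to a prime power.

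Section~2 formulates the problem and Section~3 presents the main results. Section~4 verifies the closed-form law and lists examples. Section~5 concludes, and Section~6 contains the longer proofs.

We write $e_1,\dots,e_n$ for the standard basis of $\R^n$, $\mathbf 1$ for the all-ones vector, $\Sym_N$ for the symmetric group, and $\dim$ for Hausdorff dimension. We put $W_m=\{h\in\R^m:\mathbf 1\T h=0\}$ and $W=W_N$. Maps are continuous, and an $H$-map is one that commutes with the action of the group $H$.

\section{Problem Formulation}

\subsection{Ordering-Flexible Target Convoying}

As in \cite{Hu}, the robots and the target obey
\begin{equation}
\dot x_i=u_i,\quad \|u_i\|_\infty\le\zeta\quad(1\le i\le N),\qquad \dot x_d=v_d .
\end{equation}
Put $z_i=x_i-x_d$ and $z_0=0$. We regard a configuration as the $N\times n$ matrix $z$ with rows $z_1\T,\dots,z_N\T$. For clearances $r,\rho\ge0$, the safe set is
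\[
X=\{z:\ \|z_i-z_k\|>r,\ \|z_i\|>\rho\ \text{ for all distinct robots } i,k\}.
\]
Let $X_0$ be this set for $r=\rho=0$. The group $\Sym_N$ acts freely on both sets by permuting rows.

\begin{definition}[Convoy]
The set of \emph{convoys} is the open set
\[
E=\{z\in X_0:\ 0\in\operatorname{int}\operatorname{conv}\{z_1,\dots,z_N\}\}.
\]
A convoy is \emph{centered} if $\sum_i z_i=0$.
\end{definition}

By separation, a configuration $z\in X_0$ is a convoy if and only if
\begin{equation}\label{sign}
za\in\R^N\text{ has both a positive and a negative entry for every }a\ne0 .
\end{equation}
Dilations $z\mapsto\lambda(z)z$, with $\lambda\ge1$ continuous and symmetric, preserve $X$ and $E$, and a suitable one carries $X_0$ into $X$. Hence $X\subset X_0$ is an equivariant homotopy equivalence, and a homotopy in $X_0$ that starts in $X$ and ends in $E$ can be replaced by one in $X$.

\begin{assumption}\label{as}
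Each robot knows $v_d$ and senses the target and all other robots in a common frame. Moreover, $\nu:=\zeta-\sup_t\|v_d(t)\|_\infty>0$.
\end{assumption}

Assumption~\ref{as} serves only to implement the laws that we construct, through $u_i=v_d+\dot z_i$.

\subsection{Long-Term Laws and Their Deadlock Sets}

Fix the motion of the target. We identify a controller with its closed-loop trajectories, so that it may be time-varying or have memory.

\begin{definition}[Law]
A \emph{law} is a continuous map $\Phi:X\times[0,\infty)\to X_0$ with $\Phi(z,0)=z$. It is \emph{admissible} if its trajectories stay in $X$ and are Lipschitz with $\|\dot z_i\|_\infty\le\nu$. For a subgroup $H\le\Sym_N$, it is an \emph{$H$-law} if $\Phi(\sigma z,t)=\sigma\Phi(z,t)$ for all $\sigma\in H$. The case $H=1$ is called \emph{labeled}, and the case $H=\Sym_N$ \emph{anonymous}.
\end{definition}

\begin{definition}[Deadlock exponent]
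For a law $\Phi$, let $D_t=\{z\in X:\Phi(z,t)\notin E\}$. Its \emph{deadlock set} is
\[
D=\bigcap_{T\ge0}\ \overline{\bigcup_{t\ge T}D_t},
\]
with closures taken in $X$. The \emph{deadlock exponent} $d_H$ is the supremum of $nN-\dim D$ over admissible $H$-laws. We write $\dl=d_1$ and $\da=d_{\Sym_N}$.
\end{definition}

\begin{remark}
A state lies outside $D$ exactly when all trajectories from some neighborhood of it are convoys from some common time on. Suppose that $\Phi$ comes from a time-invariant feedback under which $E$ is forward invariant, which is the long-term property of \cite{Hu}. Then $D$ is simply the set of states from which the target is never enclosed. The LTTE algorithm with identically initialized estimators is an anonymous law whenever its trajectories avoid overlaps and depend continuously on the initial positions.
\end{remark}

\subsection{Encoding Deadlock by Families of Configurations}

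\begin{definition}[Family]
An \emph{$H$-family} is an $H$-map $f:K\to X_0$, where $K$ is a finite simplicial complex with a free simplicial $H$-action. Its dimension is $\dim K$. It is \emph{compressible} if it is $H$-homotopic in $X_0$ to a map into $E$. Let $\kappa_H$ be the least dimension of an incompressible $H$-family.
\end{definition}

Two integers will describe the answer. With $q$ the largest prime power not exceeding $N$, put
\begin{equation}\label{gb}
g=\max\{1,N-q\},\qquad b=N\text{ with the $n$ leading ones of its binary expansion set to zero}.
\end{equation}
Thus $b=0$ if $N$ has at most $n$ binary ones. For $n=3$ and $N=95=64+16+8+7$, one has $q=89$, $g=6$ and $b=7$.

\medskip
\noindent\textbf{Problem 1} (Least deadlock). Determine $\dl$ and $\da$, and find laws that attain them.

\section{Main Results}

We first identify $d_H$ with $\kappa_H$. We then bound $\kappa_H$ from above in Lemma~\ref{L2} and from below in Lemmas~\ref{L3} and~\ref{L4}.

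\begin{lemma}\label{L1}
Let $\kappa=\kappa_H$ satisfy $1\le\kappa<nN$.
\begin{enumerate}
\item[(a)] There are a compact set $\Gamma\subset X$ and $c_0>0$ such that, for every $H$-law and every $t$, each of the sets $D\cap\Gamma$ and $D_t\cap\Gamma$ has dimension at least $nN-\kappa$, and its $\varepsilon$-neighborhood has volume at least $c_0\varepsilon^\kappa$ for $0<\varepsilon\le1$.
\item[(b)] Some admissible $H$-law has $\dim D\le nN-\kappa$.
\item[(c)] If $2\kappa\le nN$, the law in (b) can be taken to be the flow of a smooth vector field on $X$, whose trajectories converge to centered convoys from all states outside a set of codimension at least $\kappa$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix A. \qed

\begin{lemma}\label{L2}
One has $\kappa_1\le(n-1)(N-n)$ and $\kappa_{\Sym_N}\le N-n+(n-2)g$. If $b=0$, then $\kappa_{\Sym_N}\le N-n$.
\end{lemma}
\noindent\emph{Proof.} See Appendix B. \qed

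\medskip
For the opposite bounds we move the robots along one coordinate axis at a time. No collision occurs if bodies on a common line parallel to that axis move together. The following notions keep track of such ties, in the spirit of the Fox--Neuwirth stratification described in \cite[Section~3]{BZ}.

A \emph{stacking} is a partition $\pi$ of $\{0,1,\dots,N\}$. Its \emph{order} is $j=N+1-\#\{\text{blocks}\}$. Let $L_\pi\subset\R^N$ be spanned by the indicator vectors of the $N-j$ blocks that do not contain $0$, and let $W_\pi=L_\pi\cap W$. If $j<N$, then $\dim W_\pi=N-j-1$.

\begin{definition}[Robust frame]
A matrix $A\in W^m$, that is, an $N\times m$ matrix with columns in $W$, is \emph{transverse} to $\pi$ if $A\T W_\pi=\R^m$. It is \emph{$\gamma$-robust} if it is transverse to every stacking of order less than $\gamma$.
\end{definition}

Robustness is an open, $\Sym_N$-invariant condition. It is vacuous for $\gamma=0$.

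\begin{lemma}\label{L3}
Let $0\le\gamma\le N-n$ be an integer, and let $f:K\to X_0$ be an $H$-family with
\begin{equation}\label{dimK}
\dim K<N-n+(n-2)\gamma .
\end{equation}
If there is an $H$-map $A:K\to W^n$ with $\gamma$-robust values, then $f$ is compressible.
\end{lemma}
\noindent\emph{Proof.} See Appendix C. \qed

\begin{lemma}\label{L4}
(a) There is an $(N-n)$-robust matrix in $W^n$.

(b) Let $n\ge3$ and let $1\le\gamma\le\min\{g,b\}$ be an integer. Every finite free $\Sym_N$-complex $K$ satisfying \eqref{dimK} has an $\Sym_N$-map to $W^n$ with $\gamma$-robust values.
\end{lemma}
\noindent\emph{Proof.} See Appendix D. \qed

\begin{theorem}\label{main}
Let $n\ge2$, $N\ge n+1$, $r,\rho\ge0$ and $\nu>0$, and let $g,b$ be given by \eqref{gb}.
\begin{enumerate}
\item[(i)] $\dl=(n-1)(N-n)$.
\item[(ii)] Unless $n\ge3$ and $0<b<g$,
\begin{equation}\label{formula}
\da=N-n+(n-2)\min\{g,b\}.
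\end{equation}
In the excluded case, $N-n+(n-2)b\le\da\le N-n+(n-2)g$.
\item[(iii)] For fixed $n$, one has $\da=N-n+(n-2)g$ for all but $O(x^{0.525}\log^n x)$ of the team sizes $N\le x$, and $\da=N+O(N^{0.525})$ for all $N$.
\item[(iv)] Both exponents are attained. The exponent $\da$ is attained by a smooth anonymous memoryless feedback, whose trajectories converge to centered convoys from all states outside a set of codimension at least $\da$.
\end{enumerate}
Neither exponent can be improved by a law of the same symmetry that is not admissible.
\end{theorem}

\begin{proof}
Lemma~\ref{L3}, with $\gamma=N-n$ and the constant map from Lemma~\ref{L4}(a), gives $\kappa_1\ge(n-1)(N-n)$. With $\gamma=0$ and $A=0$ it gives $\kappa_{\Sym_N}\ge N-n$. If $n\ge3$ and $b\ge1$, Lemma~\ref{L4}(b) allows $\gamma=\min\{g,b\}$. Together with Lemma~\ref{L2}, this proves (i) and (ii) with $\kappa$ in place of $d$. Lemma~\ref{L1}(a),(b) shows that $d_H=\kappa_H$, that this value is attained, and that admissibility is not needed for the upper bound.

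There is a power of two in $(N/2,N]$, so $g\le N/2$ and $2\kappa_{\Sym_N}\le nN-2n$. Lemma~\ref{L1}(c) now gives (iv).

For large $N$, the interval $[N-N^{0.525},N]$ contains a prime \cite{BHP}, so $g=O(N^{0.525})$. If $N\le x$ and $b<g$, there are $O(x^{0.525})$ choices for $b$. There are $O(\log^n x)$ choices for $N-b$, which has at most $n$ binary ones. This proves (iii).
\end{proof}

\begin{remark}
By Lemma~\ref{L1}(a), an initial state drawn from a positive continuous density lies within $\varepsilon$ of deadlock with probability at least a constant times $\varepsilon^{d_H}$. The constant is the same for all $H$-laws, so no tuning of gains can reduce it.
\end{remark}

\begin{remark}\label{fixed}
Parts (a) and (b) of Lemma~\ref{L1} hold, with the same proofs, if $E$ is replaced by a small ball around a prescribed formation or by the union of its permuted copies. The space $X$ is $(n-2)$-connected, and one robot moving around another gives an essential $(n-1)$-sphere. So the labeled exponent for a prescribed shape is $n-1$, whether or not its ordering is free. The anonymous exponent is $1$, because a loop in $X/\Sym_N$ that exchanges two robots is essential. The gain in Theorem~\ref{main} therefore requires the shape to be free as well as the ordering, as it is in \cite{Hu}.
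\end{remark}

Deadlock can be removed altogether by choosing among several continuous rules. Following \cite{Farber}, let $m_H$ be the least number of $H$-invariant open sets that cover $X$ and can each be $H$-equivariantly deformed into $E$ within $X$. We call these sets \emph{modes}.

\begin{corollary}\label{modes}
For $H=1$ and $H=\Sym_N$ one has $2\le m_H\le\lfloor(n-1)N/d_H\rfloor+1$. If $N$ is a prime power, then $m_{\Sym_N}\ge n$. In particular, labeled robots need exactly two modes when $N>2n$. In 3D, anonymous robots need exactly three modes when $N\ge10$ is a prime power, and exactly two when $\min\{g,b\}\ge4$, which holds for a set of $N$ of density one.
\end{corollary}

\begin{proof}
A single mode would compress every family. For the upper bound we use the standard dimension argument. By \cite[Theorem~3.13]{BZ}, applied to $N+1$ points, $X$ is $\Sym_N$-homotopy equivalent to a finite regular cell complex of dimension $(n-1)N$. Sort the vertices of its barycentric subdivision by the dimension of their cells, into $\lfloor(n-1)N/\kappa_H\rfloor+1$ groups with at most $\kappa_H$ dimensions each. The open star of a group deforms equivariantly onto the subcomplex spanned by that group. This subcomplex has dimension less than $\kappa_H$ and is compressible. The preimages of these stars in $X$ are modes.

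On an anonymous mode, the first column of the final configuration, minus its mean, is an equivariant map to $W\setminus\{0\}$ by \eqref{sign}. With $m$ modes, an invariant partition of unity gives an $\Sym_N$-map $X\to W^m\setminus\{0\}$. The space of $N$ distinct points in $\R^n$ maps equivariantly to $X$. For a prime power $N$ it has no $\Sym_N$-map to $W^{n-1}\setminus\{0\}$ \cite[Theorem~1.2]{BZ}, so $m\ge n$.

The stated values follow from Theorem~\ref{main}. Finally, the prime powers and the integers with at most three binary ones both have density zero.
\end{proof}

\section{Algorithm Verification}

The optimal feedback of Theorem~\ref{main} is not explicit. In this section we verify a closed-form law and compare it with the optimum.

\subsection{A Closed-Form Law}

With bearings $\theta_i=z_i/\|z_i\|$ and mean bearing $\bar\theta=\frac1N\sum_i\theta_i$, let
\begin{equation}\label{law}
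u_i=v_d+\frac{\nu}{2(1+\|z\|)}\bigl(\|\bar\theta\|\,z_i-\|z_i\|\,\bar\theta\bigr).
\end{equation}
Here and below, matrices carry the Frobenius norm. This law uses neither labels nor a common frame. The bearings follow the repulsive Kuramoto model on a sphere, whose hyperbolic structure is known \cite{DE,LMS}. The first term in the bracket is added for safety.

\begin{proposition}
For $n\ge3$, the law \eqref{law} is admissible and its deadlock set has codimension at least $N-n$. It is therefore an optimal anonymous law whenever $b=0$, and in particular for $n=3$ and $4\le N\le14$.
\end{proposition}

\begin{proof}
The field $w(y)=\|\bar\theta\|y-\|y\|\bar\theta$ satisfies $w(0)=0$ and $(w(y)-w(y'))\T(y-y')\ge0$. So no distance between two bodies decreases. The speed bound follows from $\|w(z_i)\|\le2\|z_i\|$.

Drop the scalar factor in \eqref{law} for now. Then $\dot\theta_i=-\bar\theta+(\bar\theta\T\theta_i)\theta_i$. Define Lorentz matrices by
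\[
\dot\Lambda=-\begin{pmatrix}0&\bar\theta\T\\ \bar\theta&0\end{pmatrix}\Lambda,\qquad \Lambda(0)=I .
\]
Differentiation shows that $\Lambda(t)(1,\theta_i(0))=y_i(t)(1,\theta_i(t))$, where $y_i(0)=1$ and $\frac{d}{dt}\log y_i=-\bar\theta\T\theta_i$. Hence
\begin{equation}\label{lor}
\sum_i\log y_i(t)=-N\int_0^t\|\bar\theta\|^2\le0 .
\end{equation}

Assume that the initial bearings do not lie in an affine hyperplane, and that no bearing is shared by $N/2$ or more robots. The first condition excludes a set of codimension $N-n$. The second excludes a set of codimension $(n-1)(\lceil N/2\rceil-1)\ge N-n$.

Write the first row of $\Lambda$ as $(\cosh s,\,a\T\sinh s)$ with $s\ge0$ and $\|a\|=1$. Every $y_i=\cosh s+a\T\theta_i(0)\sinh s$ is at least $e^{-s}$. Since $-a$ is close to at most one of the distinct bearings, more than $N/2$ of the $y_i$ are at least $\delta e^s$, with $\delta>0$ independent of $a$. By \eqref{lor}, $s$ is bounded, and so are $\Lambda$ and $\int\|\bar\theta\|^2$. The bearings thus have a limit point $\theta^*$ of mean zero, at which the vectors $(1,\theta_i^*)$ still span $\R^{n+1}$. So $0$ is interior to the hull of $\theta^*$.

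Near $\theta^*$, the matrix in $\dot{\bar\theta}=-(I-\frac1N\sum_i\theta_i\theta_i\T)\bar\theta$ is positive definite. Also $\|\dot\theta_i\|\le\|\bar\theta\|$ and $\|\dot z_i\|\le2\|\bar\theta\|\|z_i\|$. Once the bearings are close enough to $\theta^*$, the mean therefore decays exponentially, the bearings stay close to $\theta^*$, and $z$ stays bounded. By continuity this holds uniformly for nearby initial states. The dropped factor is bounded below on these trajectories, so the initial state lies outside $D$.
\end{proof}

\subsection{2D and 3D Examples}

For three planar robots, as in the experiments of \cite{Hu}, both exponents equal $1$. Every continuous law then has a deadlock set of at least the dimension of a hypersurface. For the six robots of their 3D simulations, $\da=3$ and $\dl=6$. Table~\ref{tab} shows that $\da$ is not monotone in $N$. It grows at twice its average rate across the prime gap after $89$, and falls at $96$.

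\begin{table}[ht]
\centering\small
\begin{tabular}{c|ccccc|ccccccccc}
$N$&6&14&15&23&30&89&90&91&92&93&94&95&96&97\\\hline
$g$&1&1&2&1&1&1&1&2&3&4&5&6&7&1\\
$b$&0&0&1&1&2&1&2&3&4&5&6&7&0&0\\
$\da$&3&11&13 or 14&21&28&87&88&90&92&94&96&98&93&94\\
$\dl$&6&22&24&40&54&172&174&176&178&180&182&184&186&188
\end{tabular}
\caption{Deadlock exponents for $n=3$, from Theorem~\ref{main}.}\label{tab}
\end{table}

\section{Conclusion}

We have determined the least deadlock of continuous ordering-flexible convoying for all labeled teams, for all planar anonymous teams, and for almost all anonymous team sizes in each higher dimension. For large teams, anonymity costs a factor of about $n-1$ in the exponent, and for $n\ge3$ the next term reflects the gaps between prime powers. Two questions remain open here: the exact value of $\da$ when $n\ge3$ and $0<b<g$, and whether the exponents can be attained with a prescribed sensing radius.

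\section{Appendix}

\subsection{Appendix A}

\emph{Proof of Lemma~\ref{L1}.}
(a) Take an incompressible $H$-family $f$ of dimension $\kappa$. After dilation and approximation, $f$ is Lipschitz with values in $X$. Since $H$ acts freely, there are finitely many smooth, compactly supported, equivariant vector fields on $X$ that span $\R^{nN}$ at every point of $f(K)$. Let $\psi_s$ be the composite of their flows for times $s=(s_1,s_2,\dots)$. Restrict $s$ to a closed ball so small that $s\mapsto\psi_s(y)$ is a submersion for every $y\in f(K)$, and put $\Gamma=\bigcup_s\psi_sf(K)$.

Each family $\psi_sf$ is incompressible. It meets every $D_t$, since otherwise $\Phi$ would compress it. By compactness it also meets $D$.

For $\delta\le1$, the set $f(K)$ is covered by $O(\delta^{-\kappa})$ balls of radius $\delta$ centered on it. For each center $y$, the parameters $s$ that bring $\psi_s(y)$ within $O(\delta)$ of a given point have measure $O(\delta^{nN})$. A given ball of radius $\delta$ therefore meets $\psi_sf(K)$ only for a set of $s$ of measure $O(\delta^{nN-\kappa})$. It follows that every cover of $D\cap\Gamma$ or $D_t\cap\Gamma$ by balls of radii $\delta_i\le1$ has
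\[
\sum_i\delta_i^{\,nN-\kappa}\ge c_1>0,
\]
with $c_1$ independent of $\Phi$ and $t$. This gives the dimension bound. It also shows that a maximal $\varepsilon$-separated subset has at least $c_1\varepsilon^{\kappa-nN}$ points, which gives the volume bound.

(b) We use a navigation function, as in \cite{KR}, on the manifold $M=X/H$. The function
\[
\|z\|^2+\sum_{1\le i<k\le N}(\|z_i-z_k\|^2-r^2)^{-1}+\sum_{i=1}^N(\|z_i\|^2-\rho^2)^{-1}
\]
is symmetric and proper on $X$. Being rational, it has finitely many critical values. Changing it on a compact sublevel set of $M$ gives a proper Morse function $\mu$, bounded below, with finitely many critical points whose values increase with their index \cite[Sections~2 and~4]{Milnor}. Choose a regular value $\mu_0$ such that $U=\{\mu<\mu_0\}$ contains exactly the critical points of index less than $\kappa$.

Let $\varphi_t$ be the flow of $-\nabla\mu$, slowed by a smooth positive factor to respect the speed bound. The time $\tau(z)\in[0,\infty]$ at which it reaches $\overline U$ is continuous. The set $\{\tau=\infty\}$ is the union of the stable manifolds of the critical points of index at least $\kappa$, so it has codimension at least $\kappa$.

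The compact manifold $\overline U$ has the homotopy type of a finite complex of dimension less than $\kappa$. By the definition of $\kappa$, its inclusion is smoothly homotopic in $M$ to a map into $E'=(E\cap X)/H$. Follow $\varphi_t$ until time $\tau$, then follow this homotopy slowly, then rest. Lifted to $X$, this is an admissible $H$-law with $D\subset\{\tau=\infty\}$.

(c) The compact set $S=\bigcap_{t\ge0}\varphi_t(\overline U)$ is the union of the unstable manifolds of the critical points in $U$. These have dimension at most $\kappa-1$. Every neighborhood of $S$ contains $\varphi_t(\overline U)$ for large $t$. We construct a diffeomorphism $\Psi$ of $M$ that sends $S$ into $E'$ and the critical points in $S$ to centered convoys. The field $\Psi_*(-\nabla\mu)$, slowed and lifted to $X$, then has the required properties.

Phillips' theorem \cite{Phillips} states that, for a manifold $U$ without compact components, the differential is a weak homotopy equivalence from the submersions $U\to M'$ to the fiberwise surjective bundle maps $TU\to TM'$. Cover the homotopy of (b) by fiberwise isomorphisms $TU\to TM$, starting from the identity. The theorem with $M'=E'$ replaces the final bundle map by the differential of a local diffeomorphism $G_1:U\to E'$. With $M'=M$, it joins the inclusion $G_0$ to $G_1$ through local diffeomorphisms $G_t$. Near $S$ we may take this path smooth.

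The maps $G_t$ are injective on $S$ for small $t$, and they separate all sufficiently close pairs of points of $S$ for all $t$. Both properties survive small $C^1$ perturbations. The remaining triples $(y,y',t)$ lie in finitely many manifolds of dimension at most $2\kappa-1<nN$. By general position we may thus assume that every $G_t$ is injective on $S$, with $G_0$ unchanged and $G_1(S)\subset E'$.

Then $(y,t)\mapsto(G_t(y),t)$ embeds a neighborhood of $S\times[0,1]$. Cutting off the velocity field $(\partial_tG_t)\circ G_t^{-1}$ and integrating it gives a diffeomorphism of $M$ that agrees with $G_1$ on $S$.

Finally, every component of $E'$ contains infinitely many centered convoys. To see this, perturb a convoy so that its bearings are distinct, and choose $\lambda_i>0$ with $\sum_i\lambda_iz_i=0$. Move each $z_i$ along its ray to $\lambda_iz_i$, dilating as needed to stay in $X$. A further diffeomorphism, compactly supported in $E'$, therefore carries the images of the finitely many critical points to centered convoys. \qed

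\subsection{Appendix B}

\emph{Proof of Lemma~\ref{L2}.}
We use the following result \cite[Theorems~1.2 and~3.13, Section~4]{BZ}. The space of $m$ distinct labeled points in the plane has an $\Sym_m$-equivariant deformation retract $K_m$, a finite regular cell complex of dimension $m-1$. If $m>1$ is a power of a prime $p$, there is no $\Sym_m$-map $K_m\to W_m\setminus\{0\}$. The obstruction, which is the twisted Euler class of $W_m$, generates the top twisted cohomology group of $K_m/\Sym_m$, and this group is $\mathbb Z/p$.

In top degree, the reduction of this generator modulo $p$ is nonzero. Restriction to a Sylow $p$-subgroup $P_m$ is injective modulo $p$ and removes the twisting. Hence
\begin{equation}\label{euler}
e(W_m)\ne0\quad\text{in }H^{m-1}(K_m/P_m;\mathbb F_p).
\end{equation}

We need two further observations. First, if $P\le\Sym_N$ and a $P$-family on $K$ is incompressible, so is the induced $\Sym_N$-family on $\Sym_N\times_PK$. Second, a robot that is fixed by $P$ and has constant bearing $e_1$ in a $P$-family can be \emph{pinned}. Under any $P$-homotopy its bearing is a map $(K/P)\times[0,1]\to S^{n-1}$. Lift this map through the fibration $SO(n)\to S^{n-1}$, starting at the identity, and apply the inverse rotation to the whole team. This preserves $E$ and keeps that bearing equal to $e_1$.

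In each case below, we suppose that the given family has been compressed and derive a contradiction.

\emph{Case 1: labeled robots.} Let $K=(S^{n-1})^{N-n}$. Put robot $i$ at $ie_1$ for $i\le n$ and at $i\theta_i$ for $i>n$, where the $\theta_i$ are the coordinates of $K$. Pin robot $n$. The final bearings of the last $N-n$ robots define a self-map of $K$ homotopic to the identity, which is therefore onto. At some point they all equal $e_1$. The team then has at most $n$ distinct bearings and is not a convoy. So $\kappa_1\le(n-1)(N-n)$.

\emph{Case 2: $N>q$.} Let $K=K_q\times(S^{n-1})^{g-1}$ and $P=P_q$. Place the first $q$ robots according to $K_q$ in a small planar disc around $e_1$. Put robot $q+1$ at $2e_1$, and robot $q+i$ at $(i+1)\theta_i$ for $2\le i\le g$. Pin robot $q+1$.

In the final configuration, let $\eta\in W_q$ be the vector of second coordinates of the first $q$ robots, minus its mean, and let $\theta_i'$ be the bearing of robot $q+i$. Suppose that $\eta=0$ and all $\theta_i'=e_1$ at some point. Then every second coordinate is either zero or one common number, contrary to \eqref{sign}. So the open sets $\{\eta\ne0\}$ and $\{\theta_i'\ne e_1\}$ cover $K/P$.

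The class $e(W_q)$ vanishes on the first set. Since $\theta_i'$ is homotopic to $\theta_i$, the generator $\alpha_i$ of the top cohomology of the corresponding sphere vanishes on $\{\theta_i'\ne e_1\}$. Hence $e(W_q)\alpha_2\cdots\alpha_g=0$, contrary to \eqref{euler} and the K\"unneth formula. The dimension of the family is
\[
q-1+(n-1)(g-1)=N-n+(n-2)g .
\]

\emph{Case 3: $N=q$.} Let $K$ be the $(N-2)$-skeleton of $K_N$, placed in a small disc around $e_1$, and let $z(x)$ be the final configuration for $x\in K$. Let $O\subset\R^N$ be the set of vectors with entries of both signs.

The final bearing of robot $1$ is a null-homotopic map on $K$. So there is a homotopy $a_s:K\to S^{n-1}$ from the constant $e_1$ to that bearing. By \eqref{sign}, $z(x)a_s(x)$ is a homotopy in $O$. It ends in $\{h\in O:h_1>0\}$, which is star-shaped about $(1,-1,\dots,-1)$.

Subtracting the mean from $z(x)e_1$ thus gives an $\Sym_N$-map $K\to W\setminus\{0\}$ that is null-homotopic as an ordinary map. It extends over one top cell of $K_N$ in each orbit, and hence equivariantly over $K_N$. This is impossible. Since $g=1$, the dimension of the family is $N-2=N-n+(n-2)g$.

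\emph{Case 4: $b=0$.} By halving terms of the binary expansion, write $N=m_1+\dots+m_n$ with each $m_i$ a power of two, possibly $1$. Let $K=\prod_iK_{m_i}$, placed in disjoint discs away from the target, and let $P=\prod_iP_{m_i}$. Then $\dim K=N-n$.

By \eqref{sign}, the columns of the final configuration, minus their means, are $n$ everywhere independent sections of the bundle over $K/P$ with fiber $W$. This bundle has rank $N-1$, so its Stiefel--Whitney class $w_{N-n}$ vanishes. But $W$ is the sum of the $W_{m_i}$ and a trivial representation of $P$. So $w_{N-n}=\prod_ie(W_{m_i})$, which is nonzero by \eqref{euler}. \qed

\subsection{Appendix C}

\emph{Proof of Lemma~\ref{L3}.}
Write $z(x)$ for the current family and $z^1,\dots,z^n$ for its columns. Let $\pi_\ell(z)$ be the stacking in which $i$ and $k$ share a block exactly when $z_i-z_k\in\R e_\ell$. For $\ell=1,\dots,n$ in turn, we arrange that
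\begin{equation}\label{goal}
\mathbf 1\T z^\ell=0,\qquad A\T z^\ell=e_\ell .
\end{equation}
At the start of round $\ell$, the pair $(z,A)$ is an $H$-map from $K$ to the free $H$-manifold
\[
\{z\in X_0:z^1,\dots,z^{\ell-1}\in W\}\times W^n .
\]

\emph{Step 1: general position.} Let $\pi$ have order $j\ge\gamma$. Consider the pairs for which $\pi_\ell(z)=\pi$ and $A$ is not transverse to $\pi$. The first condition puts $n-1$ columns of $z$ in $L_\pi$, and has codimension at least $(n-1)\min\{j,N-1\}$.

If $j<N-n$, the second condition says that a freely variable $n\times(N-j-1)$ matrix has rank less than $n$. This has codimension $N-j-n$, so the total codimension is at least $N-n+(n-2)j$. If $j\ge N-n$, the first condition alone has codimension at least $(n-1)(N-n)$. In both cases the codimension is at least $N-n+(n-2)\gamma>\dim K$.

These sets form an invariant finite union of submanifolds. General position in the quotient gives an arbitrarily small equivariant perturbation of $(z,A)$ that avoids them. Robustness persists and handles the orders $j<\gamma$. So $A(x)$ is now transverse to $\pi_\ell(z(x))$ for every $x\in K$.

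\emph{Step 2: choosing a displacement.} We seek an $H$-map $h:K\to\R^N$ such that $h(x)\in L_{\pi_\ell(z(x))}$ and $z^\ell+h$ satisfies \eqref{goal}.

Fix $x_0$ and put $\pi=\pi_\ell(z(x_0))$. The map $h\mapsto(\mathbf 1\T h,A(x)\T h)$ sends $L_\pi$ onto $\R^{n+1}$ at $x=x_0$, by transversality and because a block indicator has nonzero sum. It remains onto for $x$ near $x_0$. For such $x$ the stacking $\pi_\ell(z(x))$ refines $\pi$, so $L_\pi\subset L_{\pi_\ell(z(x))}$. The solution of least norm in $L_\pi$ is therefore a continuous local choice of $h$. All requirements are affine in $h$ and equivariant. A partition of unity, followed by averaging over $H$, gives a global choice.

\emph{Step 3: sliding.} Replace $z^\ell$ by $z^\ell+th$ for $0\le t\le1$. Bodies in different blocks differ in another coordinate, which does not change. Bodies in one block move together, and the block of the target does not move. So this is an $H$-homotopy in $X_0$, and it achieves \eqref{goal}.

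Later rounds change $z^\ell$ and $A$ only through Step~1. Those perturbations keep $z^\ell$ in $W$ and can be as small as we please. After round $n$ we thus have $\mathbf 1\T z=0$, with $A\T z$ close to the identity. The rows of $z$ then span $\R^n$ and sum to zero, so $z\in E$. \qed

\subsection{Appendix D}

\emph{Proof of Lemma~\ref{L4}.}
For $1\le\gamma\le N-n$, let $B\subset W$ be the union of the orthogonal complements, in $W$, of the spaces $W_\pi$ with $\pi$ of order less than $\gamma$. It is a finite union of subspaces of codimension at least $N-\gamma$. A matrix $A$ is $\gamma$-robust exactly when $Aa\notin B$ for all $a\ne0$.

\emph{Step 1: invariant frames.} We claim that if every union of at most $m$ orbits of $P\le\Sym_N$ omits at least $\gamma$ robots, then $W^m$ contains a $\gamma$-robust matrix fixed by $P$.

Let $\chi:\R^N\to\R^s$ sum the coordinates over each of the $s$ orbits, and let $\pi$ have order $j<\gamma$. Suppose that $\dim\chi(L_\pi)\le m$. Then projection to some set of at most $m$ coordinates is injective on $\chi(L_\pi)$. Each of the $N-j$ blocks not containing $0$ has a nonzero image under $\chi$, so it meets one of the corresponding orbits. This gives $N-j\le N-\gamma$, a contradiction.

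Hence $\dim\chi(L_\pi)\ge m+1$ and $\dim\chi(W_\pi)\ge m$. A generic linear map $F:\R^s\to\R^m$ is onto on each of the finitely many spaces $\chi(W_\pi)$. The matrix $A\in W^m$ with $A\T=F\chi$ on $W$ proves the claim. Part (a) is the case $P=1$, $m=n$, $\gamma=N-n$.

\emph{Step 2: the obstruction.} Assume now the hypotheses of (b). Put $G=\Sym_N$, $V=W^n$ and $c=N-\gamma-n+1$. Each of the $n$ leading binary terms of $N$ exceeds $b$, so $N\ge n(\gamma+1)$. With \eqref{dimK} and $n\ge3$, this gives
\begin{equation}\label{range}
\dim K\le2c-3,\qquad c\ge3 .
\end{equation}
Define
\[
\widehat C=\{(A,a)\in V\times S^{n-1}:Aa\in B\},\qquad \widetilde C=\widehat C/(a\sim-a),
\]
and let $C$ be their common image in $V$. This is the set of matrices that are not $\gamma$-robust. It is a closed invariant semialgebraic cone. Since $\dim\widehat C\le\dim V-c$, it has codimension at least $c$. We must find a $G$-map $K\to V\setminus C$.

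A superscript $+$ denotes one-point compactification. For a compact pointed $G$-space $Z$ and $P\le G$, let $\omega_P(Z)$ be the group of equivariant stable homotopy classes of $P$-maps $K_+\wedge Z\to V^+$ \cite{LMaS}. Equivalently, it consists of the $P$-homotopy classes of $P$-maps
\[
K\to\operatorname{Map}_*(Z,Q),\qquad Q=\operatorname{colim}_{V'}\Omega^{V'}(V'\oplus V)^+,
\]
where $V'$ runs over representations of $G$. Without its action, $Q$ is $\Omega^\infty\Sigma^\infty V^+$. Let $\xi\in\omega_G(C^+)$ be represented by the constant map whose value is the inclusion $\iota:C^+\to V^+\subset Q$.

We will use repeatedly that, for two closed cones meeting only at $0$, their elements satisfy $\|A-A'\|\ge\delta(\|A\|+\|A'\|)$ for some $\delta>0$. This makes the subtraction maps below continuous at infinity.

\emph{Step 3: it suffices to show that $\xi=0$.} Let $Y$ consist of the unit vectors of $V$ at distance at least $\varepsilon$ from $C$. For small $\varepsilon$, this is a compact invariant semialgebraic set whose inclusion in $V\setminus C$ is a homotopy equivalence. It is $(c-2)$-connected by general position. The cone $C'$ over $Y$ compactifies to the suspension $SY$, with poles $0$ and $\infty$.

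The map $C^+\wedge(C')^+\to V^+$, $(A,A')\mapsto A-A'$, induces the linking pairing of Alexander duality in the unit sphere of $V$. It is therefore a Spanier--Whitehead duality \cite[Part~III, Section~5]{Adams}. Its adjoint $SY\to T:=\operatorname{Map}_*(C^+,Q)$ is thus equivalent, without the action, to $SY\to\Omega^\infty\Sigma^\infty SY$, and is $(2c-1)$-connected. It sends the poles to $\iota$ and to the base point.

Let $\Xi$ be the space of paths in $T$ from $\iota$ to the base point. Assigning to $y\in Y$ its meridian gives $G$-maps
\[
Y\longrightarrow\{\text{paths in $SY$ from $0$ to $\infty$}\}\longrightarrow\Xi .
\]
The first is $(2c-3)$-connected by the Freudenthal theorem, and the second is $(2c-2)$-connected. If $\xi=0$, a null-homotopy is a $G$-map $K\to\Xi$. Since $K$ is free and satisfies \eqref{range}, this map lifts up to homotopy, one orbit of cells at a time, to a $G$-map $K\to Y\subset V\setminus C$.

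\emph{Step 4: the map $\omega_G(C^+)\to\omega_G(\widetilde C^+)$ is injective.} Let $J\subset C$ be the closure of the set of matrices with more than one preimage in $\widetilde C$, and let $\widetilde J$ be its preimage. The triples $(A,a,a')$ with $a,a'$ independent unit vectors and $Aa,Aa'\in B$ form a set of dimension at most
\[
\dim V-2(N-\gamma)+2(n-1)=\dim V-2c .
\]
Semialgebraic closure does not raise dimension, and the points it adds have one preimage each. So $J$ and $\widetilde J$ obey the same bound.

The proper map $\widetilde C\to C$ is a homeomorphism outside these sets. The mapping cone $Z$ of $\widetilde C^+\to C^+$ is therefore homotopy equivalent to that of $\widetilde J^+\to J^+$, a complex of dimension at most $\dim V-2c+1$. Thus $\operatorname{Map}_*(Z,Q)$ is $(2c-2)$-connected. By \eqref{range} and freeness of $K$, we get $\omega_G(Z)=0$. The exact sequence of the mapping cone gives injectivity.

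\emph{Step 5: vanishing of $\xi$.} We use the transfer \cite[Chapter~IV]{LMaS} for two coverings. One is $K/P\to K/G$, which corresponds to restriction from $G$ to $P$. The other is $\widehat C\to\widetilde C$, which is pulled back from $S^{n-1}\to\R\mathrm P^{n-1}$. For a covering with $k$ sheets, pull-back followed by transfer is multiplication by $k+\beta$. Here $\beta$ is a stable cohomotopy class of the finite complex $K/G$ or $\R\mathrm P^{n-1}$ that vanishes on points, and so is nilpotent. Consequently, a class whose pull-back vanishes is killed by a power of $k$.

Let $p$ be any prime and $P$ a Sylow $p$-subgroup of $G$.

Suppose that $p=2$. The orbit sizes of $P$ are the binary terms of $N$, so any $n$ orbits omit at least $b\ge\gamma$ robots. Step~1 gives a $P$-fixed matrix $A_0\notin C$. Then $A\mapsto A-tA_0$, $0\le t\le\infty$, is a $P$-equivariant null-homotopy of $\iota$. Hence $\xi$ is killed by a power of the odd number $[G:P]$.

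Suppose that $p$ is odd. We first find a $P$-map $w:K\to W\setminus B$. If $\gamma\ge2$, then $\gamma\le N-q$, and every orbit of $P$ has at most $q$ elements because its size is a power of $p$. Step~1 with $m=1$ then gives a constant $w$. If $\gamma=1$, then $B=\{0\}$ and $\dim K\le N-3$, so $w$ exists because $K$ is free and $W\setminus\{0\}$ is $(N-3)$-connected. Now consider
\[
(x,A,a,t)\longmapsto A-t\,w(x)a\T,\qquad x\in K,\quad (A,a)\in\widehat C,\quad 0\le t\le\infty .
\]
Its squared norm is $\|Aa-tw(x)\|^2+\|A(I-aa\T)\|^2$. Since $Aa\in B$ and the compact set $w(K)$ avoids $B$, this tends to infinity with $\|A\|+t$. So the formula is a $P$-equivariant null-homotopy, and the image of $\xi$ in $\omega_P(\widehat C^+)$ is zero. By the two transfers and Step~4, $\xi$ is killed by a power of $2[G:P]$.

For every prime $p$, the class $\xi$ is thus killed by an integer prime to $p$. Hence $\xi=0$, and Step~3 completes the proof. \qed

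\end{document}
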